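# A Short Proof of the Incentive Guarantees for Pricing Shiftable Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Werner, Wierman, and Low designed an electricity market that pays loads for moving consumption into intervals with spare low-cost generation. Their main theorem concerns convex costs, no network or ramping constraints, and energy prices with ties resolved downward. It states that the outcome balances energy and money, gives generators no reason to deviate, and leaves no load worse off than at its baseline. It also states that the loads that shift do, as a group, at least as well as under energy-only settlement. We give a short, self-contained proof of the whole theorem from one exchange argument and one inequality for a load's bill. The proof uses no duality theorem. It covers nondifferentiable costs and dispatches in which every generator is at a limit.

## 1 INTRODUCTION

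A load that can move its consumption in time can absorb renewable energy that would otherwise be curtailed. This lowers the cost of generation, but it may also raise the spot price, so the load can end up paying more for having helped. Werner, Wierman, and Low [4] identified this problem and proposed a remedy: restrict the direction and size of the shift, and return the resulting surplus through a price for flexibility.

Their Theorem 4.3 gives five guarantees for this design. Its proof has four substantive parts: a strong-duality and KKT argument for generators, a price comparison that sorts generators by their binding constraints, and two separate comparisons of load utility. This leads to our question: *how little is needed to obtain all five guarantees?*

**Contributions.** Two short lemmas suffice.

First, the energy price is the highest marginal cost of a running generator, and no other way of producing at least as much energy makes that number smaller (Lemma A.1). A single exchange between two generators proves this. It gives the generator incentives and the price bounds together. Unlike the argument in [4, Lemma B.2], it needs no generator to lie strictly between its limits.

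Second, when prices are measured relative to the lowest baseline marginal cost, no load's bill rises in any single interval (Lemma A.2). This one inequality replaces both comparisons of load utility. What remains of the theorem is accounting.

Finally, a two-interval example shows that the tie-breaking convention for prices, which [4] introduces in its Appendix B, cannot simply be dropped.

**Related work.** We draw on three lines of work: (1) markets for shiftable demand, (2) dispatch-following incentives, and (3) separable resource allocation.

The model, mechanism, and theorem are from [4], whose proof is the only earlier one we know. We keep its accounting for market clearing, revenue neutrality, and the aggregate comparison of loads. The idea of combining energy conservation with the lowest marginal cost also appears there, in the proof of load participation. Our lemmas contain the conclusions of its Lemmas B.1 and B.2, but we assume none of its results. In other models of load shifting, Zhang and Zavala [5] obtain revenue adequacy and cost recovery by Lagrangian duality, and Brenner et al. [1] study a load that anticipates its effect on prices.

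It is standard that marginal prices give price-taking generators an incentive to follow a convex economic dispatch. Guo, Chen, and Tong [2, Theorem 1] give a one-shot multi-interval version with ramping limits.

Our exchange step is the classical equal-marginal-cost argument, known in resource allocation as Gibbs' lemma; see Patriksson's survey [3]. Its min–max consequence parallels the familiar fact that a minimum spanning tree also minimizes the heaviest edge. We claim no novelty for these ideas. Our contribution is the shorter route to the theorem.

## 2 MARKET MODEL

We recall the model of [4].

### 2.1 Market participants

There are finitely many generators $i$, loads $j$, and intervals $t$. Generator $i$ produces $p_{i,t}\in[0,\overline p_{i,t}]$ at cost $c_{i,t}(p_{i,t})$. Each $c_{i,t}:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing, with $c_{i,t}(0)=0$. The *marginal cost* $c'_{i,t}(z)$ is the left derivative for $z>0$ and the right derivative for $z=0$. It is nondecreasing and left continuous. A generator is *running* if its output is positive.

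Load $j$ consumes $d_{j,t}$. It reports a baseline and limits satisfying $0\le\underline d_{j,t}\le d^0_{j,t}\le\overline d_{j,t}$.

We write $\mathbf p_i,\mathbf d_j$ for the schedules of individual participants and $\mathbf p_t,\mathbf d_t$ for the vectors of all outputs and all demands in interval $t$.

### 2.2 Dispatch and prices

The economic dispatch problem is

$$
\begin{aligned}
\min\quad&\textstyle\sum_{i,t}c_{i,t}(p_{i,t})&&&&\text{(1a)}\\
\text{s.t.}\quad&\mathbf 1^\top\mathbf p_t=\mathbf 1^\top\mathbf d_t&&\forall t&&\text{(1b)}\\
&\mathbf 1^\top\mathbf d_j=\mathbf 1^\top\mathbf d^0_j&&\forall j&&\text{(1c)}\\
&\mathbf 0\le\mathbf p_i\le\overline{\mathbf p}_i&&\forall i&&\text{(1d)}\\
&\underline{\mathbf d}_j\le\mathbf d_j\le\overline{\mathbf d}_j&&\forall j.&&\text{(1e)}
\end{aligned}
$$

A number $\lambda$ *supports* $\mathbf p_t$ if, for every $i$,

$$
\begin{aligned}
c'_{i,t}(z)&\le\lambda&&\text{for }0<z\le p_{i,t},&&\text{(2a)}\\
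c'_{i,t}(z)&\ge\lambda&&\text{for }p_{i,t}<z\le\overline p_{i,t}.&&\text{(2b)}
\end{aligned}
$$

This is the stationarity condition for generation, with $\lambda$ as the multiplier of (1b). When several values satisfy it, [4, proof of Lemma B.1] selects the smallest, and so do we.

**Definition 2.1.** *The energy price $\pi_t$ of an optimal dispatch is the smallest number that supports $\mathbf p_t$. For $\mathbf p_t=\mathbf 0$, where there is no smallest, it is any supporting value fixed in advance, such as $0$.*

Lemma A.1 shows that this price exists. The convention of [4] could also be read as selecting a minimal nonnegative multiplier vector of the entire program. Appendix C shows that our proof covers that reading too.

### 2.3 Utility models

Participants take prices as given. With energy prices $\pi$, flexibility prices $\kappa$, and constants $U_j$, the utilities are

$$
\begin{aligned}
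u_i(\mathbf p_i;\pi)&=\pi^\top\mathbf p_i-\textstyle\sum_t c_{i,t}(p_{i,t}),\\
u_j(\mathbf d_j;\pi)&=U_j-\pi^\top\mathbf d_j,\\
u^*_j(\mathbf d_j;\pi,\kappa)&=U_j-\pi^\top\mathbf d_j+\kappa^\top(\mathbf d_j-\mathbf d^0_j).
\end{aligned}
$$

## 3 INCENTIVES FOR FLEXIBILITY

### 3.1 The market design

After collecting bids, the mechanism of [4, Section 4.1] takes five steps.

**1. Baseline dispatch.** Solve (1) with $\mathbf d_j=\mathbf d^0_j$, obtaining outputs $\mathbf p^0_i$ and prices $\pi^0$. Put

$$
c_{\min}=\min_{i,t}c'_{i,t}(p^0_{i,t}),\qquad
\mathcal T=\{t: c'_{i,t}(p^0_{i,t})=c_{\min}\text{ for some }i\}.
$$

If $c'_{i,t}(p^0_{i,t})=c_{\min}$, let $p^{\rm cap}_{i,t}$ be the largest $z\in[0,\overline p_{i,t}]$ with $c'_{i,t}(z)=c_{\min}$, which exists by left continuity. Otherwise let $p^{\rm cap}_{i,t}=0$.

**2. Interim dispatch.** Solve (1) with the additional constraints

$$
\begin{aligned}
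\mathbf 1^\top\mathbf d_t&\le\mathbf 1^\top\mathbf p^{\rm cap}_t&&\forall t\in\mathcal T,&&\text{(3a)}\\
d_{j,t}&\ge d^0_{j,t}&&\forall j,\ \forall t\in\mathcal T,&&\text{(3b)}\\
d_{j,t}&\le d^0_{j,t}&&\forall j,\ \forall t\notin\mathcal T,&&\text{(3c)}
\end{aligned}
$$

obtaining $\tilde{\mathbf p}_i$, $\tilde{\mathbf d}_j$, and prices $\tilde\pi$.

**3. Flexibility price.** Define the total shift $\delta=\sum_j(\tilde{\mathbf d}_j-\mathbf d^0_j)$ and the surplus $S=(\pi^0-\tilde\pi)^\top\sum_j\tilde{\mathbf d}_j$. Choose $\kappa$ with

$$
\kappa_t\delta_t\ge0\quad\forall t,\qquad\kappa^\top\delta=S.\tag{4}
$$

Every flexibility price allowed in [4] satisfies (4).

**4. Demand dispatch.** Choose schedules $\mathbf d^*_j$ that maximize $\sum_j u^*_j(\mathbf d_j;\pi^0,\kappa)$ subject to (1c), (1e), (3b), (3c), and

$$
\textstyle\sum_j\mathbf d_j=\sum_j\tilde{\mathbf d}_j.\tag{5}
$$

Write $\Delta^*_j=\mathbf d^*_j-\mathbf d^0_j$, so that $\sum_j\Delta^*_j=\delta$.

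**5. Settlement.** Generator $i$ produces $\tilde{\mathbf p}_i$ and receives $\tilde\pi^\top\tilde{\mathbf p}_i$. Load $j$ consumes $\mathbf d^*_j$ and pays $\pi^{0\top}\mathbf d^*_j-\kappa^\top\Delta^*_j$.

An *outcome* is any result of these steps. As in [4], speaking of an outcome presupposes that both dispatch problems are feasible and that a flexibility price has been chosen. Optimal dispatches need not be unique.

### 3.2 Participation incentives

**Theorem 3.1** (Werner, Wierman, and Low [4, Theorem 4.3]). *In the model of Section 2, take any outcome of the mechanism, and let $F=\{j:\Delta^*_j\ne\mathbf 0\}$.*

*(i) The market clears: $\sum_i\tilde{\mathbf p}_i=\sum_j\mathbf d^*_j$.*

*(ii) The settlement is revenue neutral:*

$$\sum_j\big(\pi^{0\top}\mathbf d^*_j-\kappa^\top\Delta^*_j\big)=\sum_i\tilde\pi^\top\tilde{\mathbf p}_i.$$

*(iii) Each $\tilde{\mathbf p}_i$ maximizes $u_i(\,\cdot\,;\tilde\pi)$ subject to (1d), and $u_i(\tilde{\mathbf p}_i;\tilde\pi)\ge0$.*

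*(iv) Every load satisfies $u^*_j(\mathbf d^*_j;\pi^0,\kappa)\ge u_j(\mathbf d^0_j;\pi^0)$.*

*(v) Every $j\notin F$ satisfies $u^*_j(\mathbf d^*_j;\pi^0,\kappa)\le u_j(\tilde{\mathbf d}_j;\tilde\pi)$, while*

$$\sum_{j\in F}u^*_j(\mathbf d^*_j;\pi^0,\kappa)\ge\sum_{j\in F}u_j(\tilde{\mathbf d}_j;\tilde\pi).$$

*Proof.* See Appendices A and B. □

**Remark.** The proof uses only feasibility in Step 4. It is also unchanged if $\mathcal T$ is replaced by any subset, such as those of its intervals in which generation is actually curtailed (compare [4, footnote 5]).

### 3.3 Existence of a flexibility price

Step 3 can always be completed when baseline demand is positive in every interval of $\mathcal T$. In that case Lemma A.1 gives $\tilde\pi_t\le c_{\min}\le\pi^0_t$ on $\mathcal T$, taking $\mathbf q=\mathbf p^{\rm cap}_t$. Elsewhere it gives $\tilde\pi_t\le\pi^0_t$, taking $\mathbf q=\mathbf p^0_t$. Hence $S\ge0$.

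If $\delta\ne\mathbf 0$, then $\kappa=S\delta/\|\delta\|_2^2$ satisfies (4). This is the least-Euclidean-norm choice suggested in [4, Section 4.3.1]. If $\delta=\mathbf 0$, applying Lemma A.1 in both directions gives $\tilde\pi=\pi^0$, so $\kappa=\mathbf 0$ works.

## 4 EXAMPLE

Take two intervals and one generator, with capacity $3$ in each interval and costs $c_{1,1}(z)=z$ and $c_{1,2}(z)=z^2$. Load 1 is fixed at $(2,0)$. Load 2 has baseline $(0,2)$ and may consume between $0$ and $2$ in either interval.

Then $\pi^0=(1,4)$, $\mathcal T=\{1\}$, and the cap in (3a) is $3$. If load 2 shifts $s\in[0,1]$ units, the generation cost is $2+s+(2-s)^2$, which is least at $s=1$. Thus $\tilde\pi=(1,2)$ and $S=2$, and we may take $\kappa=(1,-1)$. Load 1 still pays $2$, load 2 pays $3$ instead of $8$, and the generator receives $5$.

The vector $(3/2,2)$ is also a multiplier vector of the interim problem: it supports the outputs $(3,1)$, and $s=1$ minimizes the loads' total bill at these prices. Using it as $\tilde\pi$ gives $S=1/2$, and $\kappa=(1/4,-1/4)$ satisfies (4). Load 1 then pays $2$ under the mechanism but $3$ at interim prices, contrary to (v). The theorem therefore fails if arbitrary multipliers are allowed as prices.

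## 5 CONCLUSION

The guarantees of [4] have a simple explanation. In each interval, demand is limited to an amount that can be produced at a known marginal cost, and this bounds the price. Each load moves energy only toward the cheapest intervals, and this bounds its bill.

Our exchange argument relies on being able to move output freely between two generators within one interval. Line limits and ramping constraints remove that freedom, so extending the theorem to them would need a further argument.

## A LEMMAS FOR THEOREM 3.1

For a nonzero output vector $\mathbf q$ in interval $t$, let

$$\mu_t(\mathbf q)=\max\{c'_{i,t}(q_i):q_i>0\}.$$

Let $\mu_t(\mathbf 0)$ be the value fixed in Definition 2.1.

**Lemma A.1.** *In both the baseline and the interim dispatch, $\pi_t=\mu_t(\mathbf p_t)$. Moreover, $\pi_t\le\mu_t(\mathbf q)$ whenever $\mathbf 0\le\mathbf q\le\overline{\mathbf p}_t$ and $\mathbf 1^\top\mathbf q\ge\mathbf 1^\top\mathbf p_t$.*

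*Proof.* For the first claim we may assume $\mathbf p_t\ne\mathbf 0$. Let $k$ be a running generator with $c'_{k,t}(p_{k,t})=\mu_t(\mathbf p_t)$. This is the smallest number satisfying (2a), so it remains to check (2b). For $i=k$, that is monotonicity of $c'_{k,t}$. For $i\ne k$ and $p_{i,t}<z\le\overline p_{i,t}$, moving a small amount $\varepsilon>0$ of output from $k$ to $i$ preserves every constraint. Optimality and convexity give

$$
c_{k,t}(p_{k,t})-c_{k,t}(p_{k,t}-\varepsilon)\le c_{i,t}(p_{i,t}+\varepsilon)-c_{i,t}(p_{i,t})\le\varepsilon\,c'_{i,t}(z).
$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves (2b).

The second claim is immediate if $\mathbf q=\mathbf p_t$. Otherwise some $q_i>p_{i,t}$, and (2b) gives $\pi_t\le c'_{i,t}(q_i)\le\mu_t(\mathbf q)$. □

**Lemma A.2.** *For every load $j$, each $\pi\in\{\pi^0,\tilde\pi\}$, and each $\mathbf d_j\in\{\tilde{\mathbf d}_j,\mathbf d^*_j\}$,*

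$$\pi^\top\mathbf d_j\le\pi^{0\top}\mathbf d^0_j.$$

*Proof.* By (1c), the claim follows by summing over $t$ the inequality

$$
(\pi_t-c_{\min})\,d_{j,t}\le(\pi^0_t-c_{\min})\,d^0_{j,t}.\tag{6}
$$

If $d^0_{j,t}>0$, then $\pi^0_t=\mu_t(\mathbf p^0_t)$ is one of the baseline marginal costs, so $\pi^0_t\ge c_{\min}$. The right side of (6) is therefore always nonnegative, and we may assume $d_{j,t}>0$.

Let $t\in\mathcal T$. By (3a) and (3b), neither dispatch produces more in total than $\mathbf p^{\rm cap}_t$. This vector is nonzero, since $0<d_{j,t}\le\mathbf 1^\top\tilde{\mathbf d}_t$. Lemma A.1 gives $\pi_t\le\mu_t(\mathbf p^{\rm cap}_t)=c_{\min}$, so the left side of (6) is nonpositive.

Let $t\notin\mathcal T$. By (3c), neither dispatch produces more in total than $\mathbf p^0_t$. Lemma A.1 gives $\pi_t\le\pi^0_t$. Together with $0<d_{j,t}\le d^0_{j,t}$ and $\pi^0_t\ge c_{\min}$, this yields (6). □

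## B PROOF OF THEOREM 3.1

(i) Combine (1b) and (5).

(ii) By (4), (5), the definition of $S$, and (1b), the loads' net payment is

$$
\pi^{0\top}\sum_j\tilde{\mathbf d}_j-S=\tilde\pi^\top\sum_j\tilde{\mathbf d}_j=\tilde\pi^\top\sum_i\tilde{\mathbf p}_i.\tag{7}
$$

(iii) By (2), the profit $\tilde\pi_tz-c_{i,t}(z)$ is nondecreasing on $[0,\tilde p_{i,t}]$ and nonincreasing on $[\tilde p_{i,t},\overline p_{i,t}]$. It vanishes at $z=0$. Hence it is maximal and nonnegative at $\tilde p_{i,t}$. Sum over $t$.

(iv) By (3b) and (3c), any nonzero $\Delta^*_{j,t}$ has the same strict sign as $\delta_t$. So (4) gives $\kappa^\top\Delta^*_j\ge0$. Lemma A.2 gives $\pi^{0\top}\mathbf d^*_j\le\pi^{0\top}\mathbf d^0_j$, and the claim follows.

(v) For $j\notin F$, Lemma A.2 gives

$$
u^*_j(\mathbf d^*_j;\pi^0,\kappa)=U_j-\pi^{0\top}\mathbf d^0_j\le U_j-\tilde\pi^\top\tilde{\mathbf d}_j=u_j(\tilde{\mathbf d}_j;\tilde\pi).
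$$

By (7), the sums over all loads agree: $\sum_j u^*_j(\mathbf d^*_j;\pi^0,\kappa)=\sum_j u_j(\tilde{\mathbf d}_j;\tilde\pi)$. Subtracting the terms with $j\notin F$ gives the inequality for $F$. □

## C THE OTHER READING OF THE PRICE CONVENTION

This appendix is not needed for Theorem 3.1 as stated. It shows that the theorem also holds if each dispatch is priced by a coordinatewise minimal element of its set of nonnegative multiplier vectors for (1b).

A vector $\lambda$ is a multiplier vector when the dispatch minimizes

$$\sum_{i,t}c_{i,t}(p_{i,t})+\sum_t\lambda_t(\mathbf 1^\top\mathbf d_t-\mathbf 1^\top\mathbf p_t)$$

under the remaining constraints. This separates into two conditions:

- (a) each $\lambda_t$ supports $\mathbf p_t$;
- (b) the demand minimizes $\sum_t\lambda_t\mathbf 1^\top\mathbf d_t$ under the demand constraints.

Take $\mu_t(\mathbf 0)=0$. In the baseline problem demand is fixed, so (b) is vacuous and $\pi^0$ is as in Definition 2.1.

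Lemma A.2 and Appendix B use only two facts about $\tilde\pi$. One is (a). The other is $\tilde\pi_t\le\mu_t(\mathbf q)$, where $\mathbf q=\mathbf p^{\rm cap}_t$ for $t\in\mathcal T$ and $\mathbf q=\mathbf p^0_t$ otherwise.

If $\mathbf q\ne\tilde{\mathbf p}_t$, this bound follows from (a) by the last sentence of the proof of Lemma A.1. If $\mathbf q=\tilde{\mathbf p}_t$, total demand in interval $t$ is already at the upper limit set by (3a) or (3c), so lowering $\tilde\pi_t$ preserves (b). Lowering it to $\mu_t(\tilde{\mathbf p}_t)\ge0$ also preserves (a), by Lemma A.1. Minimality therefore forces $\tilde\pi_t\le\mu_t(\mathbf q)$. □
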